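# Residual Correction and the Weak-Label Complexity of Weak-to-Strong Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-free correction improves weak labels, but weak-to-strong (W2S) generalization also requires a student trained on finitely many labels to keep the improvement. We determine the price of this transfer for an arbitrary teacher. The main tool is a reduction that holds for every validity class and every bounded convex loss. It takes a learner whose regret is within a constant factor of the teacher's, against mixtures of valid targets, and returns one with factor exactly one at the same rate. The new student also gains the inconsistency observable in the weak labels. For binary accuracy and classes closed under negation, the optimal excess error from $n$ weak labels is the hereditary discrepancy of the class divided by $n$, up to logarithms. Every VC class needs polynomially fewer than $\varepsilon^{-2}$ weak labels, and halfspaces in $\mathbb R^d$, $d\ge2$, need exactly $\Theta_d(\varepsilon^{-2d/(d+1)})$. Squared loss has an analogous characterization. For a $d$-dimensional family of losses, the price is $O(d\log n/n)$, regardless of the number of possible answers. The guarantees hold in expectation and concern sample size rather than running time.

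## 1 Introduction

In W2S generalization, a student sees only the outputs of a weak teacher and is evaluated against a target that neither model observes [7]. He and Huang [13] show that a validity class, specified without labels, can guarantee an improvement in the weak labels. They compute the minimax gain $\Gamma$ for squared loss and a Laplacian class. Their trained student is guaranteed $\Gamma-2M\Delta-\Delta^2$, where $\Delta$ is its distance from the corrected labels and $M$ is the distance of those labels from the target. This penalty is first order in the student's error, and it says nothing about accuracy.

We ask how much of the penalty is unavoidable. Given a validity class and $n$ answers from an arbitrary teacher, how close can a student come to the teacher's true performance, and how much of the minimax gain can it add?

The argument has three steps. First, we show that it suffices to imitate the teacher within a constant factor. Such an imitator can take over a fixed fraction of the predictions, because the labels for the remaining fraction can be corrected to compensate for its mistakes. The compensation holds for all valid targets at once. Repeating this step transfers all predictions to the student.

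Second, we construct constant-factor imitators. They must compete against mixtures of valid targets, so their complexity is governed by the margins of the convex hull of the class. For accuracy, this quantity is a fractional form of hereditary discrepancy.

Third, we prove matching lower bounds using teachers that are optimal for some mixture of valid targets.

The resulting contributions are a general reduction (Theorem 1), characterizations of the transfer penalty for accuracy and squared loss (Theorem 2), and a nearly optimal rate for generation with linear losses (Theorem 3). None of them assumes that the teacher is accurate, calibrated, or representable by a simple model.

## 2 Related work

**Weak-to-strong generalization.** Charikar, Pabbaraju, and Shiragur [8] relate gain to misfit for convex classes under squared loss, with a finite-sample remainder of order $(\text{complexity}/n)^{1/4}$. Bregman versions appear in [21, 20]. Accuracy bounds in [17] use expansion assumptions. We start from the minimax gain and the transfer problem of [13].

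**Learning from corrupted labels.** The closest result for accuracy is due to Blanc [5]. For VC dimension $d$, his randomized predictor attains the corruption rate plus $\varepsilon$ from $\widetilde O(d/\varepsilon^4)$ samples. It is oracle-efficient and tolerates adaptive label corruption. He also relates the problem to multiaccuracy [16]. We use independent samples and expected error, and determine the rate for each class closed under negation. A related minimax construction appears in density estimation [6]. Agnostic-to-realizable reductions [9, 14] use a different benchmark, the best fit to the observed labels, for which order $\varepsilon^{-2}$ samples are necessary even in expectation.

**Apprenticeship learning.** Matching a demonstrator under an unknown reward goes back to Abbeel and Ng [1]. Syed and Schapire [23] maximize the worst-case improvement. Both have $\varepsilon^{-2}$ sample dependence. Faster rates are known in tabular models [22], and for finite reward classes with an optimal demonstrator or a constant-factor guarantee [15]. Theorem 3 has factor one, an arbitrary demonstrator, and no dependence on the number of inputs or answers.

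**Discrepancy and borrowed tools.** The exponent $2d/(d+1)$ is familiar from $\varepsilon$-approximations [18, 19], where the points are carefully selected. Here they are random and arbitrarily labeled. Our proofs use the leave-one-out principle [12], a resampling conversion to leave-one-out guarantees [4], a multiplicative update of the kind used in [15], and the disambiguation argument of [3]. The halfspace lower bound is a Fourier form of Alexander's estimate [2].

## 3 Setup and assumptions

Let $\mathcal X$ be an input set and $\mathcal Y$ a compact convex subset of a Euclidean space. Each target $f$ in a nonempty validity class $\mathcal F$ has a loss $\ell_f:\mathcal X\times\mathcal Y\to[0,1]$. A teacher is a law $Q$ for an input and an answer $(X,Y)$. To avoid measurability conditions we take $Q$ to have finite support; no bound depends on its size. The risks of the teacher and of a predictor $h:\mathcal X\to\mathcal Y$ are

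$$\mathcal R_f(Q)=\mathbb E\,\ell_f(X,Y),\qquad \mathcal R_f(h)=\mathbb E\,\ell_f(X,h(X)).$$

Logarithms are natural. The letter $c$ denotes positive constants that depend only on their subscripts.

**Assumption 1 (Weak-label access).** *The student knows $\mathcal F$ and its losses and receives $n$ independent draws from $Q$. It has no other information about $Q$ and no teacher access at test time.*

**Assumption 2 (Convex loss).** *Each $\ell_f(x,\cdot)$ is convex and continuous.*

Assumption 2 covers every bounded loss on finitely many answers, by taking $\mathcal Y$ to be the simplex of randomized answers. Two cases have $\mathcal Y=[-1,1]$ and $\mathcal F\subseteq[-1,1]^{\mathcal X}$:

$$\text{classification: }\ \ell_f(x,y)=\tfrac12(1-yf(x)),\qquad \text{squared loss: }\ \ell_f(x,y)=\tfrac14(y-f(x))^2 .$$

In classification, $y$ and $f(x)$ are the means of the predicted and true signs.

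**Minimax gain.** Let $\mathcal L$ be the set of finite convex combinations of the losses $\ell_f$. For $\ell\in\mathcal L$, define the regret

$$r_\ell(x,y)=\ell(x,y)-\min_{y'}\ell(x,y')\in[0,1].$$

We use the following minimax theorem [10]. If $U$ is compact and convex, $V$ is convex, and $\Phi(u,v)$ is convex and continuous in $u$ and affine in $v$, then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$. It gives

$$\Gamma(Q):=\max_h\inf_{f\in\mathcal F}\{\mathcal R_f(Q)-\mathcal R_f(h)\}=\inf_{\ell\in\mathcal L}\mathbb E\,r_\ell(X,Y)\ge0. \tag{1}$$

For squared loss and a deterministic teacher $t$, the value $4\Gamma(Q)$ is the squared distance from $t$ to $\operatorname{conv}\mathcal F$. This is the quantity computed for Laplacian classes in [13]. The gain can also be positive in classification. If a teacher affirms three mutually exclusive claims, denying all three lowers its error on them by at least $1/3$.

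Let $\widehat Q_m$ be the empirical law of $m$ draws, and set $\Gamma_m(Q)=\mathbb E\,\Gamma(\widehat Q_m)$. We call this the *observable inconsistency*, since $\Gamma(\widehat Q_m)$ is computed from weak labels alone.

**Definition 1 (Imitator).** Let $C\ge1$ and $\varepsilon\ge0$. A learner with output $\widehat h$ is a $(C,\varepsilon)$-*imitator* if, for every $Q$ and every $\ell\in\mathcal L$,

$$\mathbb E\,r_\ell(X,\widehat h(X))\le C\,\mathbb E\,r_\ell(X,Y)+\varepsilon .$$

Let $\varepsilon_n(C)$ be the infimum of the values $\varepsilon$ achievable with $n$ weak labels. The *transfer penalty* is $\rho_n=\varepsilon_n(1)$.

For $C=1$, the minima in the two regrets cancel and the condition is affine in $\ell$. It then says exactly that $\mathbb E\,\mathcal R_f(\widehat h)\le\mathcal R_f(Q)+\varepsilon$ for every teacher and every valid target.

## 4 Theory: from approximate imitation to optimal transfer

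We first remove the multiplicative constant from an imitation guarantee and then compute the resulting rates. All proofs appear in the appendices.

### 4.1 Residual labels and student transfer

A guarantee with $C>1$ permits the student to be much worse than the teacher. The following lemma shows that its mistakes can be compensated without knowing the target. For a sample $z=((x_i,y_i))_i$, write $z_{-i}$ for the sample with its $i$th point removed.

**Lemma 1 (Residual labels).** *Suppose there is a $(C,\varepsilon)$-imitator using $k\ge0$ labels, and let $\theta=1/(3C)$. There are maps $H$ and $G$, from multisets of $k$ and $k+1$ labeled points respectively to predictors, such that for every $z$ of size $k+1$ and every $\ell\in\mathcal L$,*

$$\sum_i\Big[\theta\,\ell\big(x_i,H(z_{-i})(x_i)\big)+(1-\theta)\,\ell\big(x_i,G(z)(x_i)\big)\Big]\le\sum_i\ell(x_i,y_i)+3\theta(k+1)\varepsilon. \tag{2}$$

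The prediction of $H$ at $x_i$ does not use $y_i$. The residual label from $G$ does, so it defines a new teacher that remains to be imitated.

**Definition 2 (Iterated residual correction).** Put $p=\sqrt{1-\theta}$. Take disjoint blocks $\mathcal D_0,\mathcal D_1,\dots$ of the sample, with sizes

$$n_0=\lfloor n/2\rfloor,\qquad n_j=\big\lfloor \tfrac n2(1-p)p^{j-1}\big\rfloor\quad(j\ge1).$$

Let $G_0(z)$ be a maximizer in (1) for the empirical law of $z$. For $j\ge1$, let $H_j,G_j$ be given by Lemma 1 with $k=n_j$. Starting from $g_0(x,y)=y$, set

$$\mathcal D_j'=\{(x,g_j(x,y)):(x,y)\in\mathcal D_j\},\qquad g_{j+1}(x,y)=G_j\big(\mathcal D_j'\cup\{(x,g_j(x,y))\}\big)(x),$$

where all collections are multisets. The student is

$$\widehat h=\sum_{j\ge1}\theta(1-\theta)^{j-1}H_j(\mathcal D_j').$$

**Theorem 1 (Constant-factor imitation suffices).** *Let $n\ge1$. Suppose that for every integer $0\le k\le n/2$ there is a $(C,M/(k+1))$-imitator using $k$ labels. Then iterated residual correction satisfies, for every teacher $Q$ and every $f\in\mathcal F$,*

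$$\mathcal R_f(Q)-\mathbb E\,\mathcal R_f(\widehat h)\ \ge\ \Gamma_{\lfloor n/2\rfloor+1}(Q)-\frac{72\,CM}{n}. \tag{3}$$

*Consequently, $M_n(C)=\max_{0\le k\le n}(k+1)\varepsilon_k(C)$ satisfies*

$$M_n(C)\le M_n(1)\le144\,C\,M_n(C). \tag{4}$$

Appendix A proves Lemma 1 and Theorem 1. By (4), any rate $n^{-\alpha}$ with $0<\alpha\le1$ that is achievable with some constant factor is achievable with factor one. By (3), the student collects the observable inconsistency in addition. No uniform convergence is assumed, and the student need not be close to the teacher or to any corrected version of it.

### 4.2 The discrepancy characterization

Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$. For a finite nonempty $S\subseteq\mathcal X$, define

$$a(S)=\min_{w\in\mathbb R^S,\ \|w\|_1=1}\ \sup_{f\in\mathcal F}\Big|\sum_{x\in S}w_xf(x)\Big|,\qquad D_n^{(q)}=\sup_{|S|\le n}|S|\,a(S)^q .$$

Thus $D_n^{(1)}$ is a fractional relaxation of the hereditary discrepancy

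$$\operatorname{disc}_n(\mathcal F)=\sup_{|S|\le n}\ \min_{\sigma\in\{\pm1\}^S}\ \sup_{f\in\mathcal F}\Big|\sum_{x\in S}\sigma_xf(x)\Big| .$$

**Theorem 2 (Transfer penalty for accuracy and squared loss).** *Let $q=1$ for classification and $q=2$ for squared loss.*

*(a) There is a student using $n$ weak labels such that, for all $Q$, $f\in\mathcal F$, and $\delta\in(0,1)$,*

$$\mathcal R_f(Q)-\mathbb E\,\mathcal R_f(\widehat h)\ \ge\ (1-\delta)\Gamma(Q)-c_\delta\,\frac{1+D_n^{(q)}\log^3(en)}{n}. \tag{5}$$

*(b) Suppose $q=1$ and $D_k^{(1)}\le Ak^\alpha$ for all $k$, where $A\ge1$ and $0<\alpha<1$. Then the last term in (5) can be replaced by $c_{\delta,\alpha}An^{\alpha-1}$.*

*(c) If $\mathcal F=-\mathcal F$, then $\rho_n\ge(D_n^{(q)}-1)/(16n)$. This holds even for deterministic teachers and a known input distribution.*

*(d) $D_n^{(1)}\le\operatorname{disc}_n(\mathcal F)\le c\,(1+D_n^{(1)})\log^4(en)$.*

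Appendix C contains the proof. For classification with $\mathcal F=-\mathcal F$, the quantities $1+n\rho_n$ and $1+\operatorname{disc}_n(\mathcal F)$ therefore agree up to a factor $O(\log^4(en))$.

For such symmetric classes, the classification gain $\Gamma(Q)$ is zero, and the theorem describes how well accuracy can be retained. Since $Q$ is arbitrary, it can be the output of an upstream correction such as a vote over transformed inputs. The student then retains the accuracy that correction achieved, up to the transfer penalty. Whenever $\Gamma(Q)$ exceeds a constant multiple of the last term in (5), the student strictly improves on $Q$ itself.

### 4.3 Generation with linear losses

The reduction does not depend on the number of answers. It therefore applies when answers are sequences and their quality is an unknown linear function of known features of the prompt and answer.

**Theorem 3 (Fast transfer for arbitrary answer sets).** *Suppose the losses $\ell_f$ lie in a linear space of dimension $d\ge1$. There is a student such that, for all $Q$, $f\in\mathcal F$, and $\delta\in(0,1)$,*

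$$\mathcal R_f(Q)-\mathbb E\,\mathcal R_f(\widehat h)\ \ge\ (1-\delta)\Gamma(Q)-\frac{c\,d\log(en)}{\delta n}.$$

*For $n\ge d\ge2$, some such family has $\rho_n\ge(d-2)/(16n)$.*

Appendix D contains the proof. The teacher's feature means can in general be estimated only to order $n^{-1/2}$. The student nevertheless matches or exceeds the teacher's expected performance to order $d\log n/n$.

## 5 Examples

### 5.1 VC classes and halfspaces

**Corollary 1.** *Let $d\ge2$, and let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have $O(m^d)$ restrictions to any $m$ points. This includes every class of VC dimension at most $d$. In classification,*

$$\rho_n=O\big(n^{-1/2-1/(2d)}\big).$$

*For affine halfspaces in $\mathbb R^d$, $\rho_n=\Theta_d(n^{-1/2-1/(2d)})$. The lower bound holds even if the student chooses its $n$ teacher queries adaptively.*

For example, $\Theta(\varepsilon^{-4/3})$ weak labels are necessary and sufficient for halfplanes. The corollary also shows why Definition 1 includes mixtures. Against individual halfspaces, empirical risk minimization already gives a constant factor with additive error $\widetilde O(d/n)$, which is polynomially smaller than $\rho_n$.

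### 5.2 Laplacian validity budgets

Let $\mathcal X$ be finite, let $P$ have full support, and let $\Lambda\succeq0$ act on $L^2(P)$. Define

$$d_0=\dim\ker\Lambda,\qquad \kappa=\max\{f(x)^2:x\in\mathcal X,\ f\perp\ker\Lambda,\ \|\Lambda^{1/2}f\|\le1\}.$$

**Corollary 2.** *For $\mathcal F=\{f\in[-1,1]^{\mathcal X}:\|\Lambda^{1/2}f\|\le\beta\}$, we have $D_n^{(2)}\le\max\{2d_0,9\beta^2\kappa\}$.*

Both corollaries are proved in Appendix E. For bounded teachers and targets in the setting of [13], a student thus obtains a $1-\delta$ fraction of the minimax gain with penalty $\widetilde O_\delta((1+d_0+\beta^2\kappa)/n)$. No condition on a transfer radius is needed.

## 6 Conclusion

Matching an arbitrary teacher on every valid target is no harder statistically than imitating it within a constant factor on mixtures of valid targets. Iterated label-free correction gives the reduction and adds the observable inconsistency as a gain. For accuracy, the resulting complexity is hereditary discrepancy.

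The results have three limitations. First, the students are built from the validity class and may be computationally expensive; we do not analyze gradient training of a prescribed network. Second, Theorem 2 leaves logarithmic gaps for general classes. Third, the guarantees are in expectation over the training sample. This restriction is necessary for rates below $n^{-1/2}$: for the two constant classifiers, a high-probability guarantee already requires estimating the teacher's mean answer. The same distinction arises in imitation learning [11].

## A Proof for Lemma 1 and Theorem 1

**Residual labels.** Let $\mathcal A$ be the imitator. For a multiset $D$ of size $k$, let $H(D)$ be the mean output of $\mathcal A$ on $k$ independent uniform draws from $D$. For $k=0$, use its mean output on the empty sample.

Apply Definition 1 to the empirical law of $z$, sampling by index. Index $i$ is absent from the training sample with probability $(1-1/(k+1))^k\ge1/3$, interpreted as one when $k=0$. Conditional on this event, the training points are independent uniform draws from $z_{-i}$. Regret is nonnegative and convex in the answer, so

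$$\sum_i r_\ell\big(x_i,H(z_{-i})(x_i)\big)\le3C\sum_i r_\ell(x_i,y_i)+3(k+1)\varepsilon .$$

Fix $\ell$, and replace $G(z)$ in (2) by a pointwise minimizer of $\ell$. The left side of (2) minus $\sum_i\ell(x_i,y_i)$ becomes

$$\theta\sum_i r_\ell\big(x_i,H(z_{-i})(x_i)\big)-\sum_i r_\ell(x_i,y_i)\le3\theta(k+1)\varepsilon .$$

For a general choice of $G(z)$, this difference is affine in $\ell$, and convex and continuous in the finitely many values $G(z)(x_i)$. The minimax theorem gives one choice that works for all $\ell$. Condition (2) depends only on the multiset $z$, so $G$ can be chosen as a function of that multiset. This proves Lemma 1.

**Iteration.** The block sizes sum to at most $n$. Fix $f$, let $(X,Y)\sim Q$ be independent of the sample, and write

$$L_j=\mathbb E\,\ell_f(X,g_j(X,Y)),\qquad A_j=\mathbb E\,\mathcal R_f(H_j(\mathcal D_j')).$$

The points of $\mathcal D_0\cup\{(X,Y)\}$ are exchangeable, and $G_0$ depends only on their empirical law. Hence $L_1$ is the expected average loss of $G_0$ on those points. By (1),

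$$L_1\le\mathcal R_f(Q)-\Gamma_{n_0+1}(Q).$$

For $j\ge1$, condition on $\mathcal D_0,\dots,\mathcal D_{j-1}$. The map $g_j$ is then fixed, so the points of $\mathcal D_j'$ and $(X,g_j(X,Y))$ are independent and identically distributed. Apply (2) to these points. By exchangeability, every index contributes the same expectation, which gives

$$\theta A_j+(1-\theta)L_{j+1}\le L_j+\frac{3\theta M}{n_j+1}.$$

Multiply by $(1-\theta)^{j-1}=p^{2(j-1)}$ and sum over $j\ge1$. The terms $L_j$ telescope. Convexity and $n_j+1\ge\frac n2(1-p)p^{j-1}$ yield

$$\mathbb E\,\mathcal R_f(\widehat h)\le\sum_{j\ge1}\theta(1-\theta)^{j-1}A_j\le L_1+\frac{6\theta M}{n(1-p)^2}.$$

Since $1-p\ge\theta/2$, the last term is at most $24M/(\theta n)=72CM/n$. This proves (3).

The first inequality in (4) holds because regret is nonnegative. For $1\le k\le n$, apply (3) with sample size $k$ and let $M\downarrow M_n(C)$. This gives $(k+1)\varepsilon_k(1)\le144CM_n(C)$. For $k=0$, testing a $(C,\varepsilon)$-imitator on point masses with optimal answers shows that its regret is at most $\varepsilon$ at every input. Thus $\varepsilon_0(1)=\varepsilon_0(C)$, and (4) follows. ∎

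## B Finite dictionaries for regret

The upper bounds in Theorems 2 and 3 use the same approximation device.

**Definition 3.** Fix $\delta\in(0,1]$ and inputs $x_1,\dots,x_m$. A $\delta$-*dictionary* consists of a slack $\eta\ge0$, finitely many weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and finite families $\mathcal U_j$ of functions $u:[m]\times\mathcal Y\to[0,1]$ that are lower semicontinuous in $y$. For every $\ell\in\mathcal L$, there must be $u_j\in\mathcal U_j$ such that $g=\sum_j\pi_ju_j$ satisfies

$$r_\ell(x_i,y)\le(1+\delta)g(i,y)+\eta,\qquad g(i,y)\le(1+\delta)r_\ell(x_i,y)+\eta \tag{6}$$

for all $i,y$. Its *cost* is $m\eta+\sum_j\pi_j\log(|\mathcal U_j|/\pi_j)$.

**Lemma 2.** *Given a $1$-dictionary of cost at most $B$ and weights $\omega_i\in[0,1]$, one can choose each $\widehat y_i$ using only the previous labels $y_1,\dots,y_{i-1}$ so that, for all label sequences and all $\ell\in\mathcal L$,*

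$$\sum_i\omega_ir_\ell(x_i,\widehat y_i)\le8\sum_i\omega_ir_\ell(x_i,y_i)+6B. \tag{7}$$

*Proof.* Give $u\in\mathcal U_j$ initial weight $W_{j,u}=\pi_j/|\mathcal U_j|$. At step $i$, let $\widehat y_i$ minimize $\sum_{j,u}W_{j,u}u(i,\cdot)$. After observing $y_i$, multiply $W_{j,u}$ by

$$1+\tfrac12\omega_i\big(u(i,\widehat y_i)-u(i,y_i)\big).$$

The total weight cannot increase, so every weight remains at most one. For $a,b\in[0,1]$, concavity of the logarithm and $\log2\le2\log(3/2)$ give

$$\log\big(1+\tfrac12(a-b)\big)\ge(a-2b)\log(3/2).$$

Therefore each $u\in\mathcal U_j$ satisfies

$$\sum_i\omega_iu(i,\widehat y_i)\le2\sum_i\omega_iu(i,y_i)+3\log(|\mathcal U_j|/\pi_j).$$

Sum these inequalities for the functions $u_j$ with weights $\pi_j$, and apply (6) on both sides. The factor becomes $8$, and the additive term is at most $5m\eta+6\sum_j\pi_j\log(|\mathcal U_j|/\pi_j)\le6B$. ∎

**Lemma 3.** *Suppose that, for every $\delta\in(0,1]$, every sequence of at most $3n$ inputs has a $\delta$-dictionary of cost at most $B_\delta$. Then one student satisfies, for all $Q$, $f$, and $\delta$,*

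$$\mathcal R_f(Q)-\mathbb E\,\mathcal R_f(\widehat h)\ge(1-3\delta)\Gamma(Q)-\frac{c\,(B_1+B_\delta/\delta)}{n}.$$

*Proof.* We first construct imitators. Given $k\le n/2$ labeled points and a test input, insert the test input at each of the $k+1$ positions in turn. For each position, compute the prediction of Lemma 2 with unit weights, and average these predictions. With the test label included, each resulting sequence has law $Q^{k+1}$. Convexity and (7) show that this learner is an $(8,6B_1/(k+1))$-imitator. Theorem 1 now gives gain at least $\Gamma_m(Q)-cB_1/n$, where $m=\lfloor n/2\rfloor+1$.

To bound $\Gamma_m(Q)$, draw $m$ independent pairs of independent points from $Q$. Fix a $\delta$-dictionary on their $2m\le3n$ inputs. Use fair coins to divide each pair between samples $Z$ and $Z'$, which are then independent with law $Q^m$. Write $u(Z)$ for the sum of $u$ over $Z$, and similarly for other functions.

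For $a,b\in[0,1]$, we have $\cosh(\delta(a-b))\le e^{\delta^2(a+b)/2}$. Averaging over the coins gives, for each $u\in\mathcal U_j$,

$$\mathbb E\exp\big\{\delta\big[(1-\tfrac\delta2)u(Z')-(1+\tfrac\delta2)u(Z)\big]\big\}\le1 .$$

Bounding a maximum of exponentials by their sum and applying Jensen's inequality,

$$\mathbb E\max_{u\in\mathcal U_j}\big[(1-\tfrac\delta2)u(Z')-(1+\tfrac\delta2)u(Z)\big]\le\delta^{-1}\log|\mathcal U_j| .$$

Sum with weights $\pi_j$ and use (6). With $\lambda=(1+\delta)^2(1+\delta/2)/(1-\delta/2)$, we obtain

$$\mathbb E\sup_{\ell\in\mathcal L}\big[r_\ell(Z')-\lambda r_\ell(Z)\big]\le7m\eta+\frac4\delta\sum_j\pi_j\log|\mathcal U_j|\le\frac{4B_\delta}\delta .$$

Now average over the pairs, and choose $\ell$ from $Z$ alone to minimize $r_\ell(Z)$ to arbitrary precision. Independence and (1) give $m\Gamma(Q)\le\lambda m\Gamma_m(Q)+4B_\delta/\delta$. Since $1\ge1/\lambda\ge1-3\delta$ and $m\ge n/2$, the lemma follows. ∎

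## C Proof for Theorem 2

Let $K=\operatorname{conv}(\mathcal F\cup-\mathcal F)$. A mixture of targets with mean $f$ has regret $\frac12(|f(x)|-yf(x))$ in classification and $\frac14(y-f(x))^2$ under squared loss. We construct dictionaries that approximate these regrets for every $f\in K$.

**Extending partial functions.** A family of partial $\{0,1\}$-valued functions shatters a set if it realizes every total labeling of that set. The following argument is from [3].

**Lemma 4.** *Suppose a nonempty family of partial functions on $N$ points shatters no set larger than $v\le N$. Then there is a family of total functions that contains an extension of each member and has log-cardinality at most $2v\log^2(eN/v)$, interpreted as zero for $v=0$.*

*Proof.* Let $s(V)$ count the sets shattered by a subfamily $V$, with $s(\emptyset)=0$. At a point $x$, let $V_b$ consist of the members taking value $b$. A set shattered by $V_0$ or $V_1$ omits $x$ and is shattered by $V$. If both shatter it, then $V$ also shatters its union with $x$. Hence $s(V_0)+s(V_1)\le s(V)$.

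To extend a given member, scan the points in order, starting with the whole family as $V$. Output the value $b$ with larger $s(V_b)$, breaking ties in a fixed way, unless the member takes the opposite value. In that case, output the opposite value, record the point, and replace $V$ by $V_{1-b}$.

Each record at least halves $s(V)$, which remains positive. There are therefore at most $u=\lfloor\log_2\sum_{i\le v}\binom Ni\rfloor$ records, and their positions determine the output. For $v=0$ there is one output. Otherwise $v\le u\le v\log_2(eN/v)$, and the number of outputs is at most $\sum_{i\le u}\binom Ni\le(eN/v)^u$. ∎

Fix inputs $x_1,\dots,x_m$, a margin $b>0$, and a finite set $\Theta$ of thresholds. Each $f\in K$ defines a partial function on $[m]\times\Theta$. Its value is $1$ if $f(x_i)\ge\tau+b$ and $0$ if $f(x_i)\le\tau-b$.

A shattered set cannot contain two pairs with the same input. Let $S$ be its set of inputs, and let $f_\sigma$ realize the sign pattern $\sigma$. For $\|w\|_1=1$ and $\sigma=\operatorname{sign}w$, we have $\langle w,f_\sigma-f_{-\sigma}\rangle\ge2b$. Hence $a(S)\ge b$. Lemma 4 therefore applies with

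$$v(b)=\max\{|S|:|S|\le m,\ a(S)\ge b\},\qquad b^qv(b)\le D_m^{(q)}, \tag{8}$$

where an empty maximum is zero.

**Level decomposition.** Put $s_j=(1+\delta)^{-j}$ and $\pi_j=s_j-s_{j+1}$ for $0\le j<J$. Suppose $r\in[0,1]$ and

$$\mathbf 1\{r\ge s_j\}\le u_j\le\mathbf 1\{r>s_{j+1}\}. \tag{9}$$

Summing the two geometric series gives

$$\frac r{1+\delta}-s_J\le\sum_{j<J}\pi_ju_j\le(1+\delta)r .$$

Thus (6) holds with $\eta=2s_J$. Also, $\sum_j\pi_j\log(1/\pi_j)\le c_\delta$.

**Part (a), classification.** At level $j$, use the single threshold $(s_j+s_{j+1})/2$ and margin $b_j=\pi_j/2$. Let $\chi_f$ extend the partial function of $f$. Set $u_j(i,-1)=\chi_f(i)$ and $u_j(i,1)=\chi_{-f}(i)$, and interpolate affinely in $y$. Condition (9) holds for $y=\pm1$. Regret is affine in $y$, so (6) holds throughout $[-1,1]$. With $v_j=v(b_j)$, the cost is at most

$$2ms_J+c_\delta+8\sum_{j<J}b_jv_j\log^2(em/v_j). \tag{10}$$

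Take the least $J\ge0$ with $s_J\le1/m$. Then $J\le c_\delta\log(em)$, and (8) bounds the cost by $c_\delta(1+D_m^{(1)}\log^3(em))$.

**Part (a), squared loss.** Use the same $J$, margin $b_j=(\sqrt{s_j}-\sqrt{s_{j+1}})/3$, and the grid $\Theta=\{-1,-1+b_j,\dots\}\cap[-1,1]$. Given an extension $\chi_f$, let $\widetilde f_i$ be the largest $\tau$ with $\chi_f(i,\tau)=1$, or $-1$ if there is none. Then $|\widetilde f_i-f(x_i)|\le2b_j$. Consequently,

$$u_j(i,y)=\mathbf 1\big\{|y-\widetilde f_i|>\sqrt{s_j}+\sqrt{s_{j+1}}\big\}$$

satisfies (9) and is lower semicontinuous. We have $|\Theta|\le c_\delta\sqrt m$ and $\pi_j\le c_\delta b_j^2$. Lemma 4 and (8) bound the cost by $c_\delta(1+D_m^{(2)}\log^3(em))$.

Passing to a nonempty subset cannot decrease $a(S)$, so $D_{3n}^{(q)}\le3D_n^{(q)}$. Lemma 3, with $\delta/3$ in place of $\delta$, proves (a) for both losses.

**Part (b).** In (10), take the least $J\ge0$ with $s_J\le Am^{\alpha-1}$. Write $b_j=t_jAm^{\alpha-1}$, so that $t_j\ge\frac\delta4(1+\delta)^{J-1-j}$ for $j<J$. If $v_j\ge1$, then $b_jv_j\le Av_j^\alpha$, and hence $v_j\le m\,t_j^{-1/(1-\alpha)}$. Using $\log^2(em/v)\le c_\alpha(m/v)^{\alpha/2}$, we get

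$$b_jv_j\log^2(em/v_j)\le c_\alpha Am^\alpha\,t_j^{-\alpha/(2-2\alpha)} .$$

These terms have a geometric sum. The cost is at most $c_{\delta,\alpha}Am^\alpha$, and Lemma 3 proves (b).

**Part (c).** Fix $S$ with $|S|\le n$ and $0<a<a(S)$. The support function of $K|_S$ at $w$ is at least $a(S)\|w\|_1$. Its closure therefore contains the cube of radius $a(S)$, and by convexity $K|_S$ contains $[-a,a]^S$. Since $K=\operatorname{conv}\mathcal F$, every $\sigma\in\{\pm1\}^S$ has a mixture loss $\ell_\sigma\in\mathcal L$ whose mean target equals $a\sigma$ on $S$.

Let the teacher answer $\sigma_x$ in classification and $a\sigma_x$ under squared loss. Its regret under $\ell_\sigma$ is zero. Give $|S|-1$ points mass $1/(2n)$ each, and put the remaining mass on the last point. Draw $\sigma$ uniformly.

Each light point is absent from the sample with probability at least $1/2$. Its sign is then independent of the prediction, so the expected regret there is at least $a^q/4$. Thus

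$$\rho_n\ge\frac{(|S|-1)a^q}{16n}.$$

Let $a\uparrow a(S)\le1$ and take the supremum over $S$ to obtain (c).

The same construction handles $n$ adaptive queries if $|S|\ge2n$ and the input law is uniform on $S$. At least half the points are unqueried, and their signs remain uniform given the transcript. The penalty is then at least

$$a(S)^q/8. \tag{11}$$

**Part (d).** Taking $w=\sigma/|S|$ proves the first inequality. For the second, fix $m\le n$ distinct inputs. Let $B\le c(1+D_n^{(1)}\log^3(en))$ bound the cost of their classification dictionary with $\delta=1$. We construct a coloring by repeated fractional steps.

Given $z\in[-1,1]^m$, run Lemma 2 with $\omega_i=1-|z_i|$. The dictionary functions are affine in $y$, so we may take $\widehat y_i\in\{\pm1\}$. Supply the labels $\sigma_i=-\widehat y_i$. Writing $f_i=f(x_i)$ and rearranging (7),

$$\sum_i\omega_i\sigma_if_i-\frac79\sum_i\omega_i|f_i|\le2B\qquad\text{for all }f\in K.$$

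By the minimax theorem and the symmetry of $K$, there is $u\in[-1,1]^m$ for which $\xi_i=\frac12\omega_i(\sigma_i-\frac79u_i)$ satisfies

$$\sup_{f\in K}\Big|\sum_i\xi_if_i\Big|\le B,\qquad \frac{\omega_i}9\le|\xi_i|\le\frac{8\omega_i}9 .$$

Both $z+\xi$ and $z-\xi$ lie in the cube.

Let $\phi(t)=\sqrt{1-t^2}$. If $\omega_i>0$, then $\phi''\le-(4\omega_i)^{-3/2}$ between $z_i-\xi_i$ and $z_i+\xi_i$. Since $\phi(z_i)\le\sqrt{2\omega_i}$,

$$\frac{\phi(z_i+\xi_i)+\phi(z_i-\xi_i)}2\le\phi(z_i)-\frac{\sqrt{\omega_i}}{1296}\le\Big(1-\frac1{2000}\Big)\phi(z_i).$$

The same inequality is trivial when $\omega_i=0$. One of the two moves therefore contracts $\sum_i\phi(z_i)$ by this factor.

Start at $z=0$ and make $\lceil2000\log m\rceil$ such moves. Afterwards, $\sum_i(1-|z_i|)\le\sum_i\phi(z_i)\le1$. Rounding each coordinate to its nearest sign gives discrepancy at most $1+B\lceil2000\log m\rceil$. This proves (d). ∎

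## D Proof for Theorem 3

The set $\mathcal L$ lies in the unit ball of a $d$-dimensional space with the supremum norm. By the volume bound, it has a $1/m$-net $\mathcal N\subseteq\mathcal L$ of size at most $(1+2m)^d$. Losses within $1/m$ of each other have regrets within $2/m$.

The single family $\{r_\ell:\ell\in\mathcal N\}$, with weight one and slack $2/m$, is therefore a $\delta$-dictionary for every $\delta$. Its cost is at most $2+d\log(1+2m)$. Lemma 3 gives the upper bound.

For the lower bound, take classification on $d-1$ inputs with $\mathcal F=[-1,1]^{d-1}$. The losses span a space of dimension $d$, and $a(S)=1$ for every $S$. Hence $D_n^{(1)}=d-1$, and Theorem 2(c) applies. ∎

## E Proof for Corollaries 1 and 2

**Corollary 1, upper bound.** Matoušek's theorem [18] states that a set system with primal shatter function $O(m^d)$, for fixed $d>1$, has discrepancy $O(m^{1/2-1/(2d)})$ on any $m$ points. Apply it to the sets $\{f=1\}$ together with the whole space. This gives $D_m^{(1)}\le\operatorname{disc}_m(\mathcal F)=O(m^{1/2-1/(2d)})$, so Theorem 2(b) applies. Affine halfspaces in $\mathbb R^d$ have shatter function $O_d(m^d)$.

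**Corollary 1, lower bound.** Let $S=\{1,\dots,N\}^d$ with $N=\lceil(2n)^{1/d}\rceil$, and let $w$ attain $a=a(S)$. View $w$ as a signed measure. The constant classifiers are restrictions of halfspaces to $S$, so $|w(H)|\le a$ for every halfspace $H$.

Let $\mu$ be $w$ minus a mass $w(S)$ at the origin. Then $\mu$ has total mass zero and $|\mu(H)|\le2a$. For a unit vector $\nu$, the function

$$G_\nu(s)=\mu\{x:\langle\nu,x\rangle\le s\}$$

vanishes for $|s|>\sqrt d\,N$. Its Fourier transform is $\widehat\mu(\tau\nu)/(i\tau)$. Apply Plancherel's identity, integrate over $\nu$, and use polar coordinates to obtain

$$\int_{\mathbb R^d}\frac{|\widehat\mu(\xi)|^2}{|\xi|^{d+1}}\,d\xi\le c_dNa^2 .$$

On $[-\pi,\pi]^d$ the denominator is bounded. Since $\mu$ is supported on the integer lattice, Parseval's identity bounds the integral below by

$$c_d\sum_x\mu(x)^2\ge c_d\|w\|_2^2\ge c_dN^{-d}.$$

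Hence $a(S)\ge c_dN^{-(d+1)/2}$. Equation (11) gives the claimed lower bound, including for adaptive queries. ∎

**Corollary 2.** If $|S|\le2d_0$, then $|S|a(S)^2\le2d_0$. Suppose $|S|>2d_0$. Every $f\in\mathcal F$ has the form

$$f(x)=f_0(x)+\langle\Lambda^{1/2}f,\varphi_x\rangle,\qquad f_0\in\ker\Lambda,\quad\|\varphi_x\|^2\le\kappa,$$

where $\varphi_x$ does not depend on $f$.

Let $\Pi$ be the Euclidean projection in $\mathbb R^S$ onto the orthogonal complement of $(\ker\Lambda)|_S$. Set $w=\Pi\gamma$ for a standard Gaussian vector $\gamma$. Then $w$ annihilates every $f_0$. Since $\Pi\preceq I$,

$$a(S)\,\mathbb E\|w\|_1\le\beta\,\mathbb E\Big\|\sum_xw_x\varphi_x\Big\|\le\beta\sqrt{\kappa|S|}.$$

On the other hand,

$$\mathbb E\|w\|_1=\sqrt{2/\pi}\sum_x\sqrt{\Pi_{xx}}\ge\sqrt{2/\pi}\,(|S|-d_0)\ge|S|/3.$$

Thus $|S|a(S)^2\le9\beta^2\kappa$. ∎
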